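# Mixed-Type Splittings that Solve Poisson-Type Absolute Value Equations in Polylogarithmically Many Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-type splitting (MTS) method for $Ax-B|x|=b$ performs one triangular substitution per iteration and contains two auxiliary matrices. We ask how fast it can be when these matrices may have entries of both signs and the system may be reordered. Let $A$ be the five-point Poisson matrix on an $m\times m$ grid with $4\mid m$, and fix $\nu<1$. We construct two stationary MTS iterations that reduce any initial error by a factor $\varepsilon$ in $(\log m)^{O(1)}\log(2/\varepsilon)$ sweeps. Optimal SOR needs order $m$ sweeps already for $B=0$. The first iteration has no fill-in, orders equations and unknowns differently, and applies to diagonal $B$ with $\rho(A^{-1}|B|)\le\nu$. The second uses one ordering and a stencil of radius five, and applies whenever $\|B\|_2\le\nu\lambda_{\min}(A)$. If linear fill-in is allowed, the first construction extends to every symmetric nonsingular $M$-matrix, with a convergence factor depending only on $\nu$. We also prove that on the grid no triangular splitting contracts the energy norm by a factor better than $1-C/m$ in a single sweep. The logarithmic exponents are large, and the results are theoretical.

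**AMS Subject Classification:** 65F10; 65H10; 65N22.

**Keywords and Phrases:** Absolute value equations, mixed-type splitting, $M$-matrix, over-relaxation, convergence rate.

## 1 Introduction and background

The subject of this paper is the absolute value equation (AVE)

$$Ax-B|x|=b, \tag{1}$$

in which $A$ and $B$ are real $n\times n$ matrices and $|x|$ is taken componentwise.

Mangasarian and Meyer [14] related such equations to linear complementarity problems and gave conditions for unique solvability. Mangasarian [13] introduced a generalized Newton method, whose finite termination for $M$-matrices is treated by Guo [8]. Rohn et al. [16] studied the Picard iteration. Both methods solve a full linear system at every step. Cheaper steps are offered by Gauss–Seidel-type methods [5] and by the recent coordinate method of Wang and Xia [20]. A survey is given in [10].

Fakharzadeh and Shams [6] adapted the mixed-type splitting of Li, Liang and Evans [12] to (1). With $A=D-L-U$ split into diagonal and strictly triangular parts, their iteration is

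$$(D+D_1+L_1-L)x^{(k+1)}=(D_1+L_1+U)x^{(k)}+B|x^{(k)}|+b, \tag{2}$$

where $D_1$ is diagonal and $L_1$ is strictly lower triangular. They assume that $A$ is an $M$-matrix, $D_1\ge0$ and $0\le L_1\le L$. By the theory of regular splittings [18], their convergence condition is equivalent to $\rho(A^{-1}|B|)<1$.

Their aim was to make (2) fast through the choice of $D_1$ and $L_1$. Under these sign restrictions, however, no choice has a smaller spectral radius than Gauss–Seidel when $B=0$. Without the restrictions, the question becomes how fast a stationary method with one cheap triangular sweep can be.

For the Poisson matrix on an $m\times m$ grid, Young [21] reduced the number of sweeps from order $m^2$ to order $m$. Modified incomplete factorizations [4, 9] use two triangular solves and have condition number of order $m$; see [7] for optimization over a fixed pattern. Multigrid and sparsified Cholesky solvers [11] are of optimal order and can be used inside the Picard iteration, but they are not of the form (2). We know of no published iteration (2) with a bounded stencil that needs $o(m)$ sweeps.

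We prove the following results for fixed $\nu<1$. In each, the auxiliary matrices depend only on $A$ and $\nu$, and convergence is global.

- **No fill-in (Theorem 5.2).** Let $A$ be the Poisson matrix with $4\mid m$, and let $B$ be diagonal with $\rho(A^{-1}|B|)\le\nu$. Then $O((\log m)^{34})$ sweeps halve the error, with $L_1$ inside the pattern of $L$. Half of the equations are solved for a neighbouring unknown instead of their own.
- **General matrices (Theorem 5.3).** Let $A$ be any symmetric nonsingular $M$-matrix, with $B$ as above. With separate orderings of equations and unknowns, $O(1)$ sweeps of cost $O(\operatorname{nnz}A)$ halve the error.
- **One ordering (Theorem 5.4).** Let $A$ be the Poisson matrix with $4\mid m$, and let $\|B\|_2\le\nu\lambda_{\min}(A)$. Then $O((\log m)^{68})$ sweeps halve the error, each equation being solved for its own unknown. Here $L_1$ couples points at distance at most five.

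Theorem 5.5 shows that these rates cannot come from a uniform decrease of the energy norm in each sweep. Instead, part of the iterate stores a momentum for the rest.

Several ideas are borrowed. The dual walks of Section 3 come from the theory of stochastic flows [17], and paths with few collisions were studied in [2]. The block form and inf-sup condition used below are familiar from saddle point problems [3]. The corrected energy in Lemma 5.1 is a hypocoercivity device [19]. The second-order recurrence behind Theorem 5.4 is related to Young's theory and to Polyak's heavy ball method [15].

Section 2 fixes notation, and Section 3 constructs an auxiliary difference operator. Section 4 defines the splittings, which are analysed in Section 5. An example and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $X\asymp Y$ means $cY\le X\le CY$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=\langle x,Ax\rangle$, $[k]=\{1,\dots,k\}$, and $\operatorname{nnz}$ for the number of nonzero entries.

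Functions on a rectangle $[m_1]\times[m_2]$ are extended by zero to $\mathbb Z^2$. The sum of their squared differences over all edges is $\|\nabla u\|^2$. The *Poisson matrix* of the rectangle is the matrix of this quadratic form, and $A_m$ is that of $[m]^2$. With $h(z)=\min(z_1,z_2)$, Hardy's inequality along rows and columns gives

$$\|u/h\|\le C\|\nabla u\|. \tag{3}$$

**Definition 2.1.** A *sweep matrix* is a nonsingular matrix that becomes lower triangular after its rows and its columns are reordered. It has *one ordering* if the two reorderings can be taken equal.

Given a sweep matrix $M$, reorder the equations and unknowns of (1) accordingly and set $D_1+L_1=M-(D-L)$. Then (2) becomes

$$M\big(x^{(k+1)}-x^{(k)}\big)=b+B|x^{(k)}|-Ax^{(k)}. \tag{4}$$

This form is unaffected by reordering, so we keep the original indexing throughout.

The next result is needed only for Theorem 5.3.

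**Theorem 2.2.** *Let $S$ be a symmetric, diagonally dominant, nonsingular $M$-matrix of order $k$. There are a symmetric matrix $\tilde S$ and a sweep matrix $G$, each with at most $Ck$ nonzero entries, such that $\langle u,\tilde Su\rangle\asymp\|Gu\|^2\asymp\langle u,Su\rangle$.*

**Proof.** See [1] for $\tilde S$ and [11] for $G$. □

## 3 An auxiliary first-order operator

Let $m\ge4$. Identify $z\in\mathbb Z^2$ with $(s,t)=(z_1-z_2,z_1+z_2)$, and call $t$ its *time*. An integer point $(s,t)$ has *primal* type if $s+t$ is even and *dual* type otherwise. Thus grid points are primal. A primal point $z=(s,t)$ and the dual point $(s,t+1)$ are called *mates*.

A function $p$ from the primal points to $[0,1]$ defines two random walks.

- The primal walk moves from $z=(s,t)$ to $(s+1,t+1)=z+e_1$ with probability $p(z)$, and otherwise to $(s-1,t+1)=z+e_2$.
- The dual walk moves from the mate $(s,t+1)$ to $(s-1,t)$ with probability $p(z)$, and otherwise to $(s+1,t)$.

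Let $g(z,w)$ be the probability that the walk started at $z$ visits $w$. Put $W=\{|s|+|t|\le10m\}$. Since $t\pm s$ are monotone along both walks, a walk that leaves $W$ never returns.

**Lemma 3.1.** *There is a function $p$ with values in $\{0,\frac12,1\}$ such that every primal or dual $z\in W$ satisfies*

$$\sum_{w\in W}g(z,w)^2\le\Phi:=C(\log m)^6.$$

**Proof.** *Step 1: strips.* A *strip* is specified by a type, an integer time interval, and two real 1-Lipschitz functions $\lambda,\mu$ on that interval. Let $l(t)$ and $r(t)$ be obtained by rounding $\lambda(t)$ and $\mu(t)$ down to abscissae of points of that type at time $t$. Both change by $\pm1$ at each step. We require $l\le r$, with equality at both ends of the interval. The strip consists of the points of either type with $l(t)\le s\le r(t)$.

A time with $l=r$, or the single point of the strip at that time, is a *waist*. A maximal run of other times is a *lens*. The *width* $V=\mu-\lambda+2$ satisfies $0<V<4$ at waists and $V>2$ on lenses.

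Suppose that on a lens we are given $\theta_1,\theta_2,\theta_3\in[0,\frac12]$, depending on $t$, with sum one. Put

$$\alpha=\lambda+\theta_1(V-4),\qquad \beta=\mu-\theta_3(V-4).$$

The lens has three *children* $S_1,S_2,S_3$, given by $(\lambda,\alpha)$, $(\alpha+1,\beta-1)$ and $(\beta,\mu)$. The outer children keep the parent's type, and the middle child has the opposite type.

If $V\ge4$, then $\lambda\le\alpha\le\beta-2\le\mu-2$. If $V<4$, then $r=l+2$ and these four numbers round to the same value. So the children partition the parent at each time of the lens. At its first and last times $r=l+2$, and all three children have waists. Their widths $V_i=\theta_i(V-4)+2$ satisfy

$$\max(\theta_iV,1)\le V_i\le\max(V/2,2), \tag{5}$$

and $\theta_i=0$ forces a waist of $S_i$.

The *root* is the primal strip with $|t|\le40m$ and $\mu=-\lambda=(40m-|t|)/2$. It contains $W$. We subdivide all lenses recursively. By (5), the depth is at most $d=\lceil\log_2(40m+2)\rceil\ge8$.

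*Step 2: the proportions.* Give time $t$ of a lens the weight $\Delta(t)=1/V(t)$. Cut the lens into consecutive blocks $J_0,J_1,\dots$, ending each as soon as its weight reaches $d$. The last block may be lighter. Let $H_j\in[d,d+1]$ be the larger of $d$ and the weight of $J_j$. For $t\in J_j$ set

$$\theta(t)=\Theta_j+\frac{\Theta_{j+1}-\Theta_j}{H_j}\sum_{t'\in J_j,\ t'<t}\Delta(t').$$

The sequence $\Theta_0,\Theta_1,\dots$ is periodic. One period consists of $d^2+1$ copies of $(\frac12-\frac1d,\frac2d,\frac12-\frac1d)$, followed by

$$(0,\tfrac12,\tfrac12),\qquad(\tfrac12,0,\tfrac12),\qquad(\tfrac12,\tfrac12,0).$$

Thus $d^2$ *regular* blocks, on which $\theta$ is constant, are followed by four *special* blocks.

The functions $\alpha$ and $\beta-2$ are convex combinations of $\lambda$ and $\mu-2$. Also $|\theta_i(t+1)-\theta_i(t)|\le\Delta(t)/(2d)$ and $|V-4|\le V$. Hence Lipschitz constants grow by at most $1/(2d)$ per generation. They start at $\frac12$, so they never exceed one.

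*Step 3: resistances.* For a strip or a lens, let $\mathcal R$ be the sum of $1/V$ over its times.

On a special block, each $\theta_i$ interpolates between two values of which at least one is $\ge\frac14$. Hence $\theta_i(t)\ge\xi(t)/(4H_j)$, where $\xi(t)$ is either always the weight of the block before $t$ or always the weight after $t$. By (5),

$$\sum_{J_j}\frac1{V_i}\le\sum_{J_j}\frac{2\Delta}{\theta_i+\Delta}\le8H_j\sum_{J_j}\frac{\Delta}{\xi+\Delta}\le8H_j\big(1+\ln(2^dH_j)\big)\le Cd^2.$$

A lens $J$ has at most $4\mathcal R(J)/d^3$ special blocks. Therefore

$$\mathcal R(S_1),\ \mathcal R(S_3)\le(2+C/d)\,\mathcal R(J),\qquad \mathcal R(S_2)\le Cd\,\mathcal R(J). \tag{6}$$

Each child has a waist in every period, so each of its lenses meets at most $d^2+4$ blocks. Every block contributes at most $Cd^2$, and the root has $\mathcal R\le Cd$. Thus every lens has $\mathcal R\le Cd^4$. By (6), middle children have $\mathcal R\le Cd^5$, and all other strips have $\mathcal R\le Cd^4$.

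*Step 4: definition of $p$.* Suppose that a primal point $z$ and its mate both lie in the root, and let $S$ be the deepest strip containing both. If one of them is a waist of $S$, put $p(z)=\frac12$. Otherwise they lie in different children of one lens. Put $p(z)=0$ if the child containing $z$ is to the left of the other, and $p(z)=1$ if it is to the right. At all remaining points choose $p\in\{0,1\}$, keeping the primal walk in the root until the root ends.

A walk stays in any strip of its own type until that strip ends. Indeed, if the walker's mate lies in the strip, both possible steps stay inside. Otherwise the mate lies just to one side of the strip, and the rule sends the walker the other way. On entering a lens from a waist, the walker chooses each outer child with probability $\frac12$.

Let $E(S)=\sum_{w\in S}g(z_S,w)^2$, where $z_S$ is the end point at which the walk of the type of $S$ begins. Then

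$$E(S)=\#\{\text{waists of }S\}+\tfrac14\sum_{\text{lenses of }S}\big(E(S_1)+E(S_3)\big).$$

Since $V<4$ at waists, induction with (6) gives $E(S)\le4(1+C/d)^d\,\mathcal R(S)\le C\mathcal R(S)$.

*Step 5: arbitrary starting points.* Every point $z$ of the root is a waist of the deepest strip $S(z)$ containing it, and this strip has the type of $z$. A *stage* of the walk runs from $z$ to the end of $S(z)$ and takes one further step, to a point $z'$.

Let $j(z)$ be the depth of the deepest middle child among $S(z)$ and its ancestors, or zero if there is none. Suppose that $z'$ is still in the root.

- If $S(z)$ is an outer child, then $z'$ is a waist of its parent. The depth decreases and $j$ is unchanged.
- If $S(z)$ is a middle child, then $z'$ is horizontally adjacent to a waist $y$ of the parent, and $y$ lies in no strip of depth $\ge j(z)$. If $j(z')>0$, then $z'$ lies in a middle child of depth $j(z')$, so $y$ lies in that child or in one of its siblings. Hence $j(z')<j(z)$.

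Before leaving the root, the walk therefore has at most $(d+1)^2$ stages, of which at most $d$ are in middle children.

Let $\phi(z)$ be the sum of the squared visiting probabilities of the walk killed on leaving the root. The walk from $z_{S(z)}$ passes through $z$, and different stages occupy disjoint times. Convexity gives $\phi(z)\le E(S(z))+\max_{z'}\phi(z')$. Consequently $\phi(z)\le d\cdot Cd^5+(d+1)^2Cd^4\le Cd^6$. □

**Lemma 3.2.** *With this $p$, on any rectangle $[m_1]\times[m_2]\subseteq[m]^2$ the triangular operator*

$$(Gu)(z)=\Big(1+\frac1{h(z)}\Big)u(z)-p(z)u(z+e_1)-(1-p(z))u(z+e_2)$$

*satisfies*

$$c\|Gu\|\le\|\nabla u\|\le\Gamma\|Gu\|,\qquad \Gamma=C(\log m)^{17}. \tag{7}$$

**Proof.** The first inequality follows from (3). For the second, define on the whole lattice

$$f(z)=u(z)-p(z)u(z+e_1)-(1-p(z))u(z+e_2),$$

so that $u(z)=\sum_wg(z,w)f(w)$. At a dual point put $\delta u(s,t)=u(s+1,t)-u(s-1,t)$. If $y$ is the mate of $z$, then $|u(z+e_i)-u(z)|\le|f(z)|+|\delta u(y)|$. We first estimate the kernel $\kappa(y,w)=\delta g(\cdot,w)(y)$, which maps $f$ to $\delta u$. Only points within distance two of the rectangle matter.

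For $t<t(w)$, the definition of the primal walk gives

$$\kappa((s,t),w)=p(s+1,t)\,\kappa((s+1,t+1),w)+(1-p(s-1,t))\,\kappa((s-1,t+1),w).$$

The coefficients are the dual transition probabilities. Hence, for $t(y)\le t'\le t(w)$,

$$\kappa(y,w)=\sum_{t(y')=t'}g(y',y)\,\kappa(y',w). \tag{8}$$

At each time, $g(\cdot,w)$ is a unimodal function of $s$. Indeed, it is a point mass at time $t(w)$, and taking convex combinations of adjacent values preserves unimodality. Its total variation is therefore twice its maximum.

For a point $w$ of either type, let $g_r^*(w)$ be the maximum of $g(z,w)$ over $|t(z)-t(w)|=r$. By the Markov property, it also bounds $g(z,w)$ at greater time distances. Now (8) gives

$$|\kappa(y,w)|\le2g_r^*(y)\,g_r^*(w)\qquad\text{if }t(w)-t(y)\ge2r. \tag{9}$$

Let $r\le m$, so that all points used next lie in $W$. If $|t(z)-t(w)|=r$, then $g(z,w)=r^{-1}\sum g(z,z')g(z',w)$, summed over $|t(z')-t(w)|<r$. Cauchy–Schwarz and Lemma 3.1 give

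$$g_r^*(w)^2\le\frac{\Phi}{r^2}\sum_{|t(z')-t(w)|<r}g(z',w)^2.$$

Sum over the relevant $w$ in an $r\times r$ square. Only $O(r^2)$ points $z'$ contribute, so the sum is at most $C\Phi^2$.

Consider the part of $\kappa$ with $2r\le t(w)-t(y)<4r$, and divide the plane into $r\times r$ squares. Each square interacts with $O(1)$ others. By (9), each resulting block has Frobenius norm at most $C\Phi^2$. This part therefore has operator norm at most $C\Phi^2$. Time differences zero and one contribute $O(1)$. Summing over dyadic $r$ yields

$$\|\nabla u\|\le C\Phi^2(\log m)\|f\|. \tag{10}$$

It remains to compare $f$ with $Gu$. On the rectangle, $f=Gu-u/h$. Outside it, $f$ involves only values of $u$ at points with $h=1$. Thus $\|f\|\le\|Gu\|+C\|u/h\|$.

Since $h$ grows by at most one per step, expanding $G^{-1}$ in paths gives, with $j=t(w)-t(z)\ge0$,

$$0\le\frac{G^{-1}(z,w)}{h(z)}\le\frac{g(z,w)}{h(z)}\prod_{i=0}^{j}\frac{h(z)+i}{h(z)+i+1}\le\frac{g(z,w)}{j+1}.$$

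For $r\le j+1<2r$, the blocks of the last kernel on $r\times r$ squares have Frobenius norm at most $C\sqrt\Phi$. Hence $\|u/h\|\le C\sqrt\Phi(\log m)\|Gu\|$. Together with (10), this proves (7). □

## 4 New MTS algorithms for solving AVE

The operator $G$ is of first order, whereas $A_m$ is of second order, and applying $(G^TG)^{-1}$ takes two sweeps. We place $G$ and $G^T$ on different parts of the grid, inside one sweep matrix.

**Algorithm 1.** Choose $M$ from one of the following three subsections, with the parameters specified in Section 5. Starting from any $x^{(0)}$, repeat (4).

### 4.1 A splitting without fill-in

Let $4\mid m$. Tile $\mathbb Z^2$ by $4\times4$ cells indexed by $Z\in\mathbb Z^2$, so that those with $Z\in[m/4]^2$ cover $[m]^2$. Take $p$ and $G$ from Lemma 3.2 on $[m/4]^2$.

In local coordinates $\{0,1,2,3\}^2$, write $ij$ for $(i,j)$. Coordinates above 3 refer to adjacent cells. Divide the points into three classes:

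- $F$ consists of $00,\ 20,\ 11,\ 13$;
- $F'$ consists of their respective *partners* $10,\ 30,\ 12,\ 03$;
- $P$ consists of the other eight points.

In every cell send the following flows around closed lattice paths.

| Flow | Cycle |
|---|---|
| $1$ | $00\to10\to11\to01\to00$ |
| $p(Z)$ | $11\to10\to20\to21\to11$ |
| $1$ | $20\to30\to40\to41\to31\to21\to20$ |
| $1$ | $11\to12\to13\to23\to22\to21\to11$ |
| $1$ | $13\to03\to04\to05\to15\to25\to24\to23\to13$ |
| $1/2$ | $23\to33\to32\to42\to41\to31\to21\to22\to23$ |

For $Z\in[m/4]^2$, add the flow $1/h(Z)$ on the edge $00\to10$. Let $\mathcal J_{wz}$ be the net flow from $z$ to $w$, so that $\mathcal J$ is skew-symmetric.

Let $\mathcal L$ be the graph Laplacian with weight one on $F$–$P$ edges, weight $|\mathcal J_{wz}|$ on $P$–$P$ edges, and weight zero elsewhere. Define $K$ as the principal submatrix of $\mathcal L+\mathcal J$ on $[m]^2$, and put $M=K/\tau$. Its nonzero entries lie in the pattern of $A_m$.

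The four rows of $K$ at the partners in cell $Z$ are

$$\big(1+h(Z)^{-1}\big)x_{00}-p(Z)x_{20}-(1-p(Z))x_{11},\quad x_{20}-x_{40},\quad x_{11}-x_{13},\quad x_{13}-x_{04}. \tag{11}$$

These rows form a matrix $\hat G=K_{F'F}$. It is triangular, with the first term of each row as pivot, if the cells are taken in reverse lexicographic order.

On $P$–$P$ edges the net flow consists, for each cell, of the two paths $23\to22\to21$ and $23\to33\to32\to42\to41\to31\to21$. It is acyclic. On each of these edges one of the two off-diagonal entries of $K$ cancels. Hence $K_{PP}$ is triangular with positive diagonal.

With equations ordered as $(F',P,F)$ and unknowns as $(F,P,F')$,

$$K=\begin{pmatrix}\hat G&0&0\\K_{PF}&K_{PP}&0\\K_{FF}&K_{FP}&-\hat G^T\end{pmatrix}. \tag{12}$$

So $M$ is a sweep matrix, and $L_1$ lies in the pattern of $L$.

### 4.2 A splitting for every symmetric $M$-matrix

Let $A$ be a symmetric nonsingular $M$-matrix. After congruence by $\operatorname{diag}(A^{-1}\mathbf 1)$, which we undo at the end, we may assume

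$$\|x\|_A^2=\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_iv_ix_i^2,\qquad w_{ij}\ge0,\quad v_i>0.$$

Let $F$ be the smaller side of a maximum-weight cut. Every $i\notin F$ then has $d_i:=v_i+\sum_{j\in F}w_{ij}\ge a_{ii}/2$. For such $i$ define

$$\omega_i(\tilde x,x)=v_i\tilde x_ix_i+\sum_{j\in F}w_{ij}(\tilde x_i-\tilde x_j)(x_i-x_j),\qquad \xi_i(x)=d_i^{-1/2}\Big(d_ix_i-\sum_{j\in F}w_{ij}x_j\Big).$$

The Schur complement $S$ of $A$ onto $F$ is a diagonally dominant $M$-matrix. Take $\tilde S$ and $G$ for it from Theorem 2.2.

Split the complement of $F$ into $F'$ and $P$ with $|F'|=|F|$. For a bijection $a:F\to F'$, write $\xi(x)=(\xi_{a(j)}(x))_{j\in F}$. Define $M=K/\tau$ by

$$\langle\tilde x,Kx\rangle=\langle\tilde x_F,\tilde Sx_F\rangle+\sum_{i\in P}\omega_i(\tilde x,x)+\langle\xi(\tilde x),Gx_F\rangle-\langle G\tilde x_F,\xi(x)\rangle. \tag{13}$$

This matrix has the form (12), with $\hat G$ a row scaling of $G$ and $K_{PP}$ diagonal.

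If $F\neq\emptyset$ and $a$ is uniformly random, the expected number of entries produced by the last two terms is at most $2\operatorname{nnz}(G)\operatorname{nnz}(A)/|F|\le C\operatorname{nnz}A$. We fix a bijection with $\operatorname{nnz}M\le C\operatorname{nnz}A$.

### 4.3 A splitting with one ordering

Let $4\mid m$. Put the horizontal grid lines numbered $0,1\pmod4$ in a first class and those numbered $2,3\pmod4$ in a second. Pair line $2j-1$ with line $2j$. Both classes are then indexed by $[m]\times[m/2]$, and

$$A_m=\begin{pmatrix}N_1&-I\\-I&N_2\end{pmatrix},\qquad N_i=I+T_0+T_i.$$

Here $T_0$ is the horizontal matrix $\operatorname{tridiag}(-1,2,-1)$. The matrices $T_1,T_2$ act vertically, commute with $T_0$, and are direct sums of blocks $(1)$ and $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. The sum $\bar A=T_0+T_1+T_2$ is the Poisson matrix of $[m]\times[m/2]$.

Take $G$ from Lemma 3.2 on this rectangle, and set

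$$Q=N_2N_1-I,\qquad H=Q+\epsilon\bar A,\qquad M=\frac1\tau\begin{pmatrix}G&0\\\gamma H-G^TN_1-N_2G&G^T\end{pmatrix}. \tag{14}$$

List the first class in reverse lexicographic order and then the second in lexicographic order. This makes $M$ lower triangular with positive diagonal. It couples only grid points at distance at most five.

## 5 Convergence analysis and theoretical comparisons

Throughout, $0\le\nu<1$ and $\eta=1-\nu$.

**Lemma 5.1.** *Let $A$ be symmetric positive definite, $K$ nonsingular, $Y$ a subspace, and $C_0,\Gamma_0\ge1$. Assume that*

*i) $|\langle\tilde x,Kx\rangle|\le C_0\|\tilde x\|_A\|x\|_A$ for all $\tilde x,x$;*

*ii) $\langle x,Kx\rangle\ge C_0^{-1}\min_{y\in Y}\|x-y\|_A^2$ for all $x$;*

*iii) $\langle\tilde y,Ky\rangle=0$ and $\|y\|_A\le\Gamma_0\|Ky\|_{A^{-1}}$ for all $\tilde y,y\in Y$.*

*Let $B$ be diagonal with $\rho(A^{-1}|B|)\le\nu$. Then (1) has a unique solution $x^*$. There are $c_1,c_2>0$, depending only on $C_0$, such that (4) with $M=K/\tau$ and $\tau=c_1\eta^2/\Gamma_0^2$ satisfies*

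$$\|x^{(k)}-x^*\|_A\le\sqrt{8/\eta}\,\big(1-c_2\eta^4/\Gamma_0^2\big)^k\|x^{(0)}-x^*\|_A.$$

**Proof.** The residual $r(x)=Ax-B|x|-b$ is the gradient of

$$\Psi(x)=\tfrac12\|x\|_A^2-\tfrac12\sum_iB_{ii}x_i|x_i|-\langle b,x\rangle.$$

We have $r(x)-r(x')=(A-B')(x-x')$ for a diagonal $B'$ with $|B'|\le|B|$, and $\eta A\preceq A-B'\preceq2A$. So $\Psi$ is strongly convex, and its minimizer $x^*$ is the unique solution. With $e=x-x^*$,

$$\tfrac\eta2\|e\|_A^2\le\Psi(x)-\Psi(x^*)\le\|e\|_A^2,\qquad\langle r,e\rangle\ge\eta\|e\|_A^2,\qquad\|r\|_{A^{-1}}\le2\|e\|_A.$$

Let $\pi$ be the $A$-orthogonal projection onto $Y$. Put $\epsilon=\eta/(4C_0^3)$ and

$$\mathcal W(x)=\Psi(x)-\Psi(x^*)+\epsilon\langle e,K\pi e\rangle.$$

Then $\frac\eta4\|e\|_A^2\le\mathcal W\le2\|e\|_A^2$.

One step replaces $x$ by $x+\tau v$, where $Kv=-r$. Write $a=\|e\|_A$ and $s=\|v-\pi v\|_A$. By i) and iii), $\|\pi v\|_A\le\Gamma_0(2a+C_0s)$. By ii), $\langle r,v\rangle\le-s^2/C_0$. By iii),

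$$\langle e,K\pi v\rangle+\langle v,K\pi e\rangle=-\langle e,r\rangle-\langle e,K(v-\pi v)\rangle+\langle v-\pi v,K\pi e\rangle\le-\eta a^2+2C_0as.$$

The second-order terms in the change of $\mathcal W$ total at most $2\tau^2\|v\|_A^2$. Hence

$$\mathcal W(x+\tau v)-\mathcal W(x)\le-\tau\Big(\frac{s^2}{C_0}+\epsilon\eta a^2-2\epsilon C_0as\Big)+CC_0^2\Gamma_0^2\tau^2(a^2+s^2).$$

Our choice of $\epsilon$ gives $2\epsilon C_0as\le s^2/(2C_0)+\epsilon\eta a^2/2$. For sufficiently small $c_1$, the change is therefore at most $-\tau\epsilon\eta a^2/4\le-\tau\epsilon\eta\,\mathcal W(x)/8$. Iterating proves the lemma. □

**Theorem 5.2.** *Let $A=A_m$ with $4\mid m$. There is a sweep matrix $M$, depending only on $m$ and $\nu$ and vanishing outside the pattern of $A$, with the following property. For every diagonal $B$ with $\rho(A^{-1}|B|)\le\nu$, every $b$ and every $x^{(0)}$, iteration (4) satisfies*

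$$\|x^{(k)}-x^*\|_A\le\sqrt{\frac8{1-\nu}}\left(1-\frac{c(1-\nu)^4}{(\log m)^{34}}\right)^k\|x^{(0)}-x^*\|_A.$$

**Proof.** We apply Lemma 5.1 to the matrix $K$ of Section 4.1, with $Y$ the space of vectors supported on $F'$.

For i), the form of $\mathcal L$ is bounded because its weights are bounded. The skew form of a flow around a closed path is unchanged when a constant is added to either argument. It is thus bounded in terms of the differences along that path. The paths have bounded length and overlap. The additional flow on $00\to10$ contributes

$$h(Z)^{-1}\big[(\tilde x_{10}-\tilde x_{00})x_{00}-\tilde x_{00}(x_{10}-x_{00})\big],$$

and the sum of these terms is controlled by (3).

For ii), note that $\langle x,Kx\rangle=\langle x,\mathcal Lx\rangle$. The edges of $\mathcal L$ have weight at least $\frac12$ and form a periodic graph on $F\cup P$. This graph is connected. Indeed, the translates of the last cycle in the table cover $P$. That cycle is joined to the points $11,13,20,40$, which represent all of $F$. Through $51$ and $24$ it is joined to its eastern and northern translates.

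Replace the value of $x$ at each point of $F'$ by the value at its partner, obtaining $x'\in x+Y$. Partners lie in the same cell, so this respects the zero extension. Each edge difference of $x'$ is a sum of differences of $x$ along a path of bounded length in the above graph. Hence $\|x'\|_A^2\le C\langle x,Kx\rangle$.

For iii), we have $K_{F'F'}=0$. Given $y\in Y$, solve $\hat Gx_F=y_{F'}$, and let $u(Z)$ be the value $x_{00}$ in cell $Z$. By (11),

$$(Gu)(Z)=y_{10}+p(Z)y_{30}+(1-p(Z))(y_{12}+y_{03}).$$

Lemma 3.2 gives $\|\nabla u\|\le C\Gamma\|y\|$. The other three values of $x_F$ in the cell differ from $u(Z+e_1)$ or $u(Z+e_2)$ by at most two entries of $y$. Extend $x$ by $u(Z)$ on the rest of the cell. Then $\|x\|_A\le C\Gamma\|y\|$, while $\langle x,Ky\rangle=-\|y\|^2$ by (12). Since $\|y\|_A^2\le8\|y\|^2$, condition iii) holds with $\Gamma_0=C\Gamma$. □

**Theorem 5.3.** *Let $A$ be a symmetric nonsingular $M$-matrix. There is a sweep matrix $M$ with $\operatorname{nnz}M\le C\operatorname{nnz}A$, depending only on $A$ and $\nu$, such that for every diagonal $B$ with $\rho(A^{-1}|B|)\le\nu$, every $b$ and every $x^{(0)}$,*

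$$\|x^{(k)}-x^*\|_A\le\sqrt{\frac8{1-\nu}}\,\big(1-c(1-\nu)^4\big)^k\|x^{(0)}-x^*\|_A.$$

**Proof.** Conditions i)–iii) are invariant under diagonal congruence, so we use (13). Let $Y$ again consist of the vectors supported on $F'$. Cauchy–Schwarz gives $\xi_i(x)^2\le\omega_i(x,x)$. Both $\sum_{i\notin F}\omega_i(x,x)$ and $\langle x_F,Sx_F\rangle$ are at most $\|x\|_A^2$. This proves i).

Every vector $z$ vanishing on $F$ satisfies

$$\|z\|_A^2\le2\sum_ia_{ii}z_i^2\le4\sum_{i\notin F}\xi_i(z)^2. \tag{15}$$

Let $\hat x$ be the extension of $x_F$ of least energy, so that $\|\hat x\|_A^2=\langle x_F,Sx_F\rangle$. Let $z$ be the restriction of $x-\hat x$ to $P$. Then $\hat x+z\in x+Y$, and (15) gives

$$\|z\|_A^2\le8\sum_{i\in P}\omega_i(x,x)+8\|\hat x\|_A^2.$$

This proves ii).

Finally, $K$ vanishes on $Y\times Y$. For $y\in Y$, let $x$ be the extension of $G^{-1}\xi(y)$ of least energy. Then $\|x\|_A\le C\|\xi(y)\|$ and $\langle x,Ky\rangle=-\|\xi(y)\|^2$. With (15), this gives iii) with $\Gamma_0=C$. □

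**Theorem 5.4.** *Let $A=A_m$ with $4\mid m$. There is a sweep matrix $M$ with one ordering, depending only on $m$ and $\nu$ and coupling only points at distance at most five, with the following property. For every $B$ with $\|B\|_2\le\nu\lambda_{\min}(A)$, every $b$ and every $x^{(0)}$,*

$$\|x^{(k)}-x^*\|_A\le C_\nu\left(1-\frac{c_\nu}{(\log m)^{68}}\right)^k\|x^{(0)}-x^*\|_A,$$

*where $c_\nu,C_\nu>0$ depend only on $\nu$.*

**Proof.** The Picard map is a Euclidean contraction, so $x^*$ exists and is unique. The choice $M=8I$ has Euclidean contraction factor at most $1-\eta\lambda_{\min}(A)/8$. This settles all $m$ below any threshold depending on $\nu$. For larger $m$ we use (14).

*Norms.* Write a vector as $e=(u,v)$ according to the two classes. Put $y=v-N_1u$ and $\|u\|_*=\|(u,N_1u)\|_A$. We have

$$\|e\|_A^2=\|u-v\|^2+\langle u,(T_0+T_1)u\rangle+\langle v,(T_0+T_2)v\rangle$$

and $\|(N_i-I)u\|\le C\|u\|_{\bar A}$. It follows that

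$$\|u\|_*\asymp\|u\|_{\bar A},\qquad\|e\|_A\asymp\|u\|_*+\|y\|,\qquad\|e\|_A\le\|u\|_*+C\|y\|.$$

The expansion $Q=(N_1-I)+(N_2-I)+(N_2-I)(N_1-I)$ gives $\|Qu\|_{\bar A^{-1}}\le C\|u\|_{\bar A}$. The reverse inequality follows from $\|u\|_*^2=\langle N_1u,Qu\rangle$. Moreover,

$$\tfrac12(Q+Q^T)=2T_0+T_0^2+T_0(T_1+T_2)+\sum_{i=1}^2\big(T_i-\tfrac12T_i^2\big)+\tfrac12(T_1+T_2)^2\succeq0.$$

For small $\epsilon>0$ we therefore have

$$\langle u,Hu\rangle\ge\epsilon\|u\|_{\bar A}^2,\qquad\|Hu\|_{\bar A^{-1}}\asymp\|u\|_{\bar A},\qquad\|(H^{-1}Q-I)u\|_*\le C\epsilon\|u\|_*. \tag{16}$$

*The recurrence.* Now let $e=x-x^*$ and $f=(f_1,f_2)=B(|x|-|x^*|)$. Since $\lambda_{\min}(A)\le Cm^{-2}$,

$$\|A^{-1}f\|_A\le\nu\|e\|_A,\qquad\|f\|\le Cm^{-1}\|e\|_A.$$

Write $A^{-1}f=(\hat u,N_1\hat u-f_1)$. Then $Q\hat u=f_2+N_2f_1$ and $\|\hat u\|_*\le(\nu+C/m)\|e\|_A$.

Denote the next iterate by a superscript $+$. Adding $N_2$ times the first block row of (4) to the second gives

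$$G(u^+-u)=\tau(y+f_1),\qquad\gamma H(u^+-u)+G^T(y^+-y)=-\tau Q(u-\hat u).$$

Let $\gamma\ge1$, and set

$$w=u+\gamma^{-1}H^{-1}G^Ty,\qquad\Sigma=G^{-T}HG^{-1},\qquad\sigma=\tau\gamma,\qquad s=\tau/\gamma.$$

Then $\|w-u\|_*\le C\|y\|$, and

$$w^+=w-sH^{-1}Q(u-\hat u),\qquad y^+=(I-\sigma\Sigma)y-\sigma\Sigma f_1-\frac\sigma\gamma G^{-T}Q(u-\hat u). \tag{17}$$

*Contraction.* By (7) and (16),

$$\langle y,\Sigma y\rangle\ge\epsilon\|G^{-1}y\|_{\bar A}^2\ge c\epsilon\|y\|^2,\qquad\|\Sigma y\|\le C\Gamma\|G^{-1}y\|_{\bar A}\le C\Gamma^2\|y\|.$$

Take $\epsilon$ to be a small constant multiple of $\eta$, and $\sigma$ a small constant multiple of $\epsilon/\Gamma^2$. Then $\|I-\sigma\Sigma\|\le1-c\eta\sigma$. For $m\ge C/\eta$, (16) and (17) give, with an absolute constant $C_1\ge1$,

$$\begin{aligned}\|w^+\|_*&\le(1-s\eta/2)\|w\|_*+C_1s\|y\|,\\ \|y^+\|&\le(1-c\eta\sigma)\|y\|+C\sigma\Big(\frac{\Gamma^2}m+\frac\Gamma\gamma\Big)\big(\|w\|_*+\|y\|\big).\end{aligned}$$

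Take $\gamma$ to be a large constant multiple of $\Gamma/\eta^2$. Take $m$ so large that $\Gamma^2/m\le\Gamma/\gamma$. Then the norm

$$\max\big(\|w\|_*,\ 4C_1\eta^{-1}\|y\|\big)$$

contracts by the factor $1-c\eta s$ in every step. It is equivalent to $\|e\|_A$ with constants depending only on $\nu$. Since $s=\sigma/\gamma^2\asymp\eta^5\Gamma^{-4}$, the theorem follows. □

### 5.1 Comparison with SOR-type analyses

The classical convergence proof for SOR rests on a decrease of the energy norm in every sweep. The next theorem shows that no such estimate can improve the order of Young's rate, even with dense auxiliary matrices.

**Theorem 5.5.** *Let $A=A_m$ with $4\mid m$. Every sweep matrix $M$ satisfies $\|I-M^{-1}A\|_A\ge1-C/m$.*

**Proof.** Suppose that this norm is $q<1$. The $A$-adjoint $I-M^{-T}A$ has the same norm. Applying it to $A^{-1}M^Tv$ gives

$$\|v\|_A^2+(1-q^2)\|M^Tv\|_{A^{-1}}^2\le2\langle v,Mv\rangle\qquad\text{for all }v. \tag{18}$$

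In particular, $M$ has positive diagonal. The determinant expansion of a sweep matrix has exactly one nonzero term. So the pivots of $M$ are its diagonal entries, and $M$ has one ordering.

Choose $u$ equal to one on the central square of side $m/2$, with $\|u\|_A\le C$. Let $v$ be the restriction of $u$ to an initial segment of the ordering that contains half of this square. The isoperimetric inequality for the square grid gives $\|v\|_A^2\ge cm$.

Triangularity gives $\langle v,Mv\rangle=\langle M^Tv,u\rangle$. The right side of (18) is therefore at most

$$(1-q^2)\|M^Tv\|_{A^{-1}}^2+\frac{\|u\|_A^2}{1-q^2}.$$

Hence $cm\le C/(1-q^2)$. □

Thus, for large $m$, the prefactors in Theorems 5.2–5.4 cannot be replaced by one.

## 6 An example

**Example 6.1.** Discretize $-\Delta u-|u|=\varphi$ on the unit square, with zero boundary values and mesh width $1/(m+1)$, where $4\mid m$. This gives (1) with $A=A_m$ and $B=(m+1)^{-2}I$. Since

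$$\lambda_{\min}(A_m)=8\sin^2\frac{\pi}{2(m+1)}\ge\frac{16}{(m+1)^2},$$

all three convergence theorems apply with $\nu=1/16$. In particular, iteration (2) without fill-in reduces the error by a factor $\varepsilon$ in $O(n(\log n)^{34}\log(2/\varepsilon))$ operations, where $n=m^2$.

The hypotheses of Lemma 5.1 are stable under spectral equivalence. Theorem 5.2 therefore also holds for five-point diffusion matrices with edge coefficients in a fixed interval $[1,\Lambda]$, with $c$ depending on $\Lambda$.

We report no numerical experiments. The exponents have not been optimized, and our bounds for the two bounded-stencil methods improve on SOR only for grids far beyond practical size.

## 7 Conclusion

With signed auxiliary matrices and a suitable reordering, the stationary one-sweep MTS method solves Poisson-type AVEs in polylogarithmically many sweeps, under the stated bounds on $B$. This can be done without fill-in if equations and unknowns are ordered separately, or with one ordering if a stencil of radius five is allowed. With linear fill-in, separate orderings and diagonal $B$, the rate depends only on $\nu$ for every symmetric nonsingular $M$-matrix.

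We have not determined whether a polylogarithmic bound is possible with one ordering and no fill-in at the same time. Nonsymmetric $M$-matrices and bounded stencils in three dimensions are also not covered.
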